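# Minimizing Raw and Mean $L_1$ Distance over All Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

We compare the least mean $L_1$ distance attainable by a nonnegative kernel estimator with the least raw $L_1$ distance attainable when the kernel is chosen with knowledge of both the sample and the true density $f$. Every probability density on $\mathbb R^d$ is admitted as a kernel. We prove that the ratio of the two minima tends to one almost surely, provided the mass of $f$ on $\{f>t\}$ is $O\{(\log t)^{-2/d}\}$. No smoothness or tail condition is needed. The proviso is sharp: if the bound is multiplied by any nondecreasing function tending to infinity, it admits a density for which hindsight reduces the error by a fixed proportion at infinitely many sample sizes.

*Key words and phrases:* asymptotic optimality, data-dependent kernel, duality, $L_1$ distance, relative stability.

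## 1. Introduction

A density estimator may be tuned to perform well on average, or to perform well for the sample at hand. Hall and Wand [10, Theorem 3.1] showed that, for the choice of a window under $L_1$ loss, the two aims agree asymptotically. If the density is bounded and the kernel is fixed, compactly supported and Hölder continuous, then the least raw distance is almost surely equivalent to the least mean distance. They also optimized the shape of the kernel, but for asymptotic mean distance only. This leaves open whether a shape fitted to the particular sample can do better than every nonrandom shape.

We answer that question for nonnegative kernels, as follows.

(i) Under a logarithmic restriction on the peaks of the density, nothing is gained to first order by choosing the entire kernel with hindsight. All bounded densities are covered, however rough or heavy-tailed (Section 2).

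(ii) For these densities, a lower bound for the least mean distance is also, asymptotically and with the same constant, an almost sure lower bound for every data-driven nonnegative kernel (Section 2).

(iii) The restriction has exactly the right order in every dimension. Beyond it, the raw minimum can be smaller than the mean minimum by a fixed proportion (Section 3).

The argument in [10] combines Devroye's [4] exponential inequality with a union bound over a grid of windows. Comparisons of raw and mean squared error, such as those of Marron and Härdle [13] and Hall and Marron [9], likewise concern restricted families of smoothing parameters. A uniform approximation of this kind is false for the class of all kernels; see Example 2.1. Devroye and Penrod [8] and Devroye [5] give $L_1$ lower bounds for nonrandom kernels. Devroye and Lugosi [7] select a window whose risk is asymptotically within a factor of three of the best. We are not aware of an earlier identification of the two minima over all nonnegative kernels. We do not treat signed kernels or propose a selection algorithm. Proofs are collected in Section 4.

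Our notation is as follows. The observations $X_1,X_2,\ldots$ are independent with density $f$ on $\mathbb R^d$. We write $\|\cdot\|$ for the $L_1$ norm or total mass, $\langle a,b\rangle=\int ab$, and $a_z=a(\cdot-z)$. A set $A$ has volume $|A|$ and mass $f(A)=\int_Af$. A *kernel* is any probability density on $\mathbb R^d$.

## 2. Equivalence of the Raw and Mean Minima

Windows, bandwidth matrices and location shifts can all be absorbed into the kernel. Accordingly, put
$$\hat f(x|K)=n^{-1}\sum_{j=1}^nK(x-X_j),\qquad \hat J(K)=\|\hat f(\cdot|K)-f\|,\qquad J(K)=E\hat J(K),$$
and
$$\hat J_n=\inf_K\hat J(K),\qquad J_n=\inf_KJ(K).$$
Since $\hat J$ is continuous on a separable space, $\hat J_n$ is measurable. Clearly $E\hat J_n\le J_n$. Also $J_n\to0$ for every $f$, by universal consistency [6, Chap. 3]. We measure the peaks of $f$ by
$$\Pi(t)=\int_{\{f>t\}}f.$$

**Theorem 2.1** ($d\ge1$). *If*
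$$\Pi(t)=O\{(\log t)^{-2/d}\}\quad\text{as }t\to\infty,\tag{2.1}$$
*then $E\hat J_n/J_n\to1$, and $\hat J_n/J_n\to1$ almost surely. For an arbitrary density, the same conclusions hold along any sequence of sample sizes on which $J_n=O\{(\log n)^{-2/d}\}$.*

Condition (2.1) holds if $\int f(\log_+f)^{2/d}<\infty$, and so if $f\in L_q$ for some $q>1$.

**Corollary 2.2.** *Assume (2.1), and let $\hat K_n$ be kernels depending in any way on the data and on $f$. Then $\liminf\hat J(\hat K_n)/J_n\ge1$ almost surely. If in addition $\hat K_n$ belongs to a nonrandom list of $\exp\{o(n^{d/(d+4)})\}$ kernels, and $J(\hat K_n)/J_n\to1$ almost surely, then $\hat J(\hat K_n)/\hat J_n\to1$ almost surely.*

Although their minima are close, the functions $\hat J$ and $J$ are not.

**Example 2.1.** Let $f$ have compact support, and let $K_h$ be uniform on $[0,h]^d$, where $h\to0$ and $nh^d\to\infty$. For positive integers $q$, put
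$$K^q(z)=K_h(z)\{1+\cos(2\pi qz_1/h)\}.$$
The Riemann–Lebesgue lemma and the usual variance bound give
$$\limsup_{q\to\infty}J(K^q)\le\|K_h*f-f\|+O\{(nh^d)^{-1/2}\}=o(1).$$
By Dirichlet's approximation theorem, there are arbitrarily large $q$ for which the first coordinates of all the $qX_j/h$, $j\le n$, are arbitrarily close to integers. Along such $q$, $\|\hat f(\cdot|K^q)-\hat f(\cdot|K_h)\|\to2/\pi$. Hence $\sup_K|\hat J(K)-J(K)|$ does not tend to zero.

Our proof therefore uses duality. For any function $G$ with $|G|\le1$, possibly depending on the data,
$$\hat J(K)\ge\int K(z)\Big\{n^{-1}\sum_jG(X_j+z)-\langle G,f\rangle\Big\}\,dz.$$
We construct a single $G$ for which the expression in braces is nearly $J_n$ or larger, with high probability, at each relevant $z$. We then show that a kernel gains nothing by charging the exceptional values of $z$.

Two devices in the construction have familiar relatives. One is a truncated recursion resembling the filling scheme of ergodic theory [3]. The other is bagging [2], analysed by averaging hold-out estimates, as in [1] and [11, Section 5].

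## 3. Densities for Which Hindsight Helps

**Theorem 3.1** ($d\ge1$). *There is a constant $c_d>0$ with the following property. For every nondecreasing function $\omega\ge1$ tending to infinity, there exist a compactly supported density with*
$$\Pi(t)=O\{\omega(t)(\log t)^{-2/d}\}$$
*and a nonrandom sequence of sample sizes, tending to infinity, along which $J_n=O\{\omega(n)(\log n)^{-2/d}\}$ and*
$$\limsup\hat J_n/J_n\le1-c_d\quad\text{almost surely}.$$

Thus neither order of magnitude in Theorem 2.1 can be enlarged. We have not determined the best $c_d$.

The exponent has an informal explanation. Convolution with a sharp peak of $f$ places a copy of the kernel around that peak, and a kernel chosen with hindsight can use the copy to fill chance deficits in the estimate. A kernel of width $1/b$ costs about $b^{-2}$ in bias, and about $b^d$ peaks are needed for its copies to cover the unit cube. If the peaks oscillate at different frequencies, a kernel of Riesz product type [16] can control the copies separately. Its height is about $2^{b^d}$, which is affordable when $b^d$ is of order $\log n$. The bias $b^{-2}$ is then of order $(\log n)^{-2/d}$.

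## 4. Proofs

The letters $C$ and $c$ denote positive constants not depending on $n$.

Changing one observation alters $\hat J_n$ by at most $2/n$. McDiarmid's bounded difference inequality [14] therefore gives
$$P(|\hat J_n-E\hat J_n|>t)\le2e^{-nt^2/2},\tag{4.1}$$
and the same bound holds for each $\hat J(K)$.

Let $N$ be Poisson with mean $n$, independent of the observations. Then $\eta=\sum_{j\le N}\delta_{X_j}$ is a Poisson process of intensity $nf$. Replacing $\hat f(\cdot|K)$ by $K*\eta/n$ alters $J_n$ and $E\hat J_n$ by at most $E|N-n|/n\le n^{-1/2}$. By Lemma 4.1(b) below this is $o(J_n)$, and (4.1) implies $\hat J_n-E\hat J_n=o(J_n)$ almost surely. It therefore suffices to study $E\hat J_n/J_n$ for the Poisson sample, to which our notation now refers.

Put $\xi=\eta/n-f$. For a bounded function $g(y)=g_\eta(y)$ of the configuration and of $y\in\mathbb R^d$, define
$$D_xg=g_{\eta+\delta_x}-g_\eta,\qquad I_g(z)=\int D_xg(x+z)f(x)\,dx.$$
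Mecke's formula [12, Chap. 4] states that $E\int F(x,\eta)\,\eta(dx)=n\int EF(x,\eta+\delta_x)f(x)\,dx$ for bounded or nonnegative $F$. It yields
$$E\langle g,k*\xi\rangle=\int k(z)\,EI_g(z)\,dz,\qquad k\in L_1.\tag{4.2}$$
Note also that $\|K*f-f\|\le J(K)$ and $E\|K*\xi\|\le2J(K)$.

**Lemma 4.1.** *For every density $f$ there are $C,c>0$ such that*

(a) *$\int\min(|z|^2,1)\,M(dz)\le C\|M*f-f\|$ for all probability measures $M$;*

(b) *$J_n\ge cn^{-2/(d+4)}$.*

*Proof.* The characteristic function of $f$ has modulus at least $\frac12$ on some ball about the origin. For $t$ in that ball, $\int(1-\cos t\cdot z)M(dz)\le2\|M*f-f\|$. Averaging over $t$ gives (a).

For (b), fix $K$ and put $r^2=2CJ(K)$. We may suppose $r\le1$, so that $K(|z|\le r)\ge\frac12$. Let $g(y)$ be the indicator that the number of points within distance $r$ of $y$ exceeds its mean $\lambda(y)$. If $|x-y|\le r$, then $ED_xg(y)$ is the modal probability of a Poisson law, and is at least $c\{1+\lambda(y)\}^{-1/2}$. Otherwise it is zero.

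Since $\int\lambda=O(nr^d)$, the set $\{\lambda\le C'nr^d\}$ has $f_z$-mass at least $\frac12$ for every $z$ when $C'$ is large. So (4.2) gives $J(K)\ge c(1+nr^d)^{-1/2}$, which implies (b). ∎

Let $\mathcal M$ be the convex set of probability measures $M$ with $\|M*f-f\|\le2J_n$. It contains every probability measure supported close enough to the origin.

**Lemma 4.2.** *Fix $\theta\in(0,1)$. For large $n$ there is a nondegenerate rectangular box $W$, centred at the origin and of diameter $O(J_n^{1/2})$, such that $M(W^c)\le\theta$ for all $M\in\mathcal M$. Furthermore, either $|W|=o(J_n^{d/2})$ or $\Pi(t)=O(t^{-2/d})$.*

*Proof.* By Lemma 4.1(a), there is $R=O(J_n^{1/2})$ with $M(|z|>R)\le\theta/2$ throughout $\mathcal M$. Put
$$\Sigma_M=\int_{|z|\le R}zz^TM(dz),\qquad \kappa_n=J_n^{-1}\sup_{M\in\mathcal M}\lambda_{\min}(\Sigma_M)>0.$$
The minimax theorem supplies a nonnegative definite matrix $P$ of unit trace with $\operatorname{tr}(P\Sigma_M)\le\kappa_nJ_n$ throughout $\mathcal M$. Its leading unit eigenvector $e$ satisfies $e^T\Sigma_Me\le d\kappa_nJ_n$. Give $W$ half-width $\min\{R,(2d\kappa_nJ_n/\theta)^{1/2}\}$ along $e$, and $R$ in $d-1$ orthogonal directions. Chebyshev's inequality gives $M(W^c)\le\theta$. If $\kappa_n\to0$, then $|W|=o(J_n^{d/2})$.

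Otherwise, along a subsequence there are $M_n\in\mathcal M$ with $\Sigma_{M_n}/J_n\to\Sigma$, a positive definite matrix. Fix $t>0$, and let $L_n$ be the compound Poisson law with jump measure $tM_n/J_n$. Telescoping over the jumps gives $\|L_n*f-f\|\le2t$.

The convolution factor of $L_n$ formed by jumps of size at most $R$ converges, after centring, to $N(0,t\Sigma)$. Hence $L_n*f$ is within $o(1)$ in $L_1$ of a function bounded by $Ct^{-d/2}$. Thus $\int(f-Ct^{-d/2})_+\le2t$ for all $t>0$. The bound on $\Pi$ follows because $\Pi(2s)\le2\int(f-s)_+$. ∎

Choose $S=S_n\ge1$ so that $P(|X_1-X_2|>S)\le n^{-2}$.

**Lemma 4.3.** *Let $\mathcal B_\eta\subset\mathbb R^d$ be a jointly measurable random set with $P(z\in\mathcal B_{\eta+\delta_x})\le n^{-2}$ for all $x$ and almost all $|z|\le S$. Suppose that, for a constant $a\le1$, $\hat J(K)\ge a$ whenever $K$ vanishes on $\mathcal B_\eta$. Then $E\hat J_n\ge a-4/n$.*

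*Proof.* Put $A=\bigcup_{x\in\eta}(x+\mathcal B_\eta)$. By Mecke's formula,
$$Ef(A)\le n\iint f(x)f(x+z)P(z\in\mathcal B_{\eta+\delta_x})\,dx\,dz\le2/n.$$
If $K$ has no mass outside $\mathcal B_\eta$, then $\hat J(K)\ge1-f(A)$. Otherwise let $K'$ be its normalized restriction to the complement of $\mathcal B_\eta$. Outside $A$ we have $K'*\eta\ge K*\eta$. Since
$$\hat J(K)=2\int(f-K*\eta/n)_++N/n-1,$$
it follows that $\hat J(K)\ge\hat J(K')-2f(A)$. In both cases $\hat J(K)\ge a-2f(A)$. ∎

### Proof of Theorem 2.1

Write $J=J_n$ and fix a small $\varepsilon>0$. We show that $\liminf E\hat J_n/J\ge1-O(\varepsilon)$, where constants implied by $O(\varepsilon)$ are absolute. Let $m$ be a large integer, to be chosen in step (iii) as a function of $\varepsilon$ and $d$ alone. Other constants may depend on $f$, $\varepsilon$ and $m$, and $n$ is always large.

**(i) Choice of scales.** Take $W$ from Lemma 4.2 with $\theta=\varepsilon/m$. By passing to subsequences we may assume one of the following.

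*Case I:* $|W|\log n\to0$.

*Case II:* $J\ge c(\log n)^{-2/d}$ and $\Pi(n^{1/10})=o(J)$.

To see this, suppose $|W|\log n\ge c$. Then $J\ge c(\log n)^{-2/d}$, so Case II holds if $\Pi(t)=O(t^{-2/d})$. If not, Lemma 4.2 gives $J(\log n)^{2/d}\to\infty$. This implies Case II under (2.1), and is excluded by the alternative hypothesis of the theorem.

Define
$$\rho=2\sup\{r:\ M(|z|>r)\ge\varepsilon\text{ for some }M\in\mathcal M\},\qquad V=W\cap\{|z|\le\rho\},$$
and put $q(z)=\mathbf 1(z\notin V)+m\mathbf 1(z\notin W)$. Then $0<\rho<\infty$, and
$$\int q\,dM\le3\varepsilon\quad\text{for all }M\in\mathcal M.\tag{4.3}$$
Pick $M_0\in\mathcal M$ with $M_0(|z|>\rho/4)\ge\varepsilon$. From now on let
$$M=\tfrac12(\delta_0+M_0),\qquad u=M*f-f,\qquad p=M*f+f,\qquad U=\sum_{i=0}^{m-1}M^{*i}.$$
Thus $\|u\|\le J$.

The Kolmogorov–Rogozin inequality [15] states that if a real random variable gives mass at most $1-a$ to every interval of length $l$, then a sum of $i$ independent copies gives mass at most $C(ai)^{-1/2}$ to every such interval, with $C$ absolute. It applies to some coordinate of $M$, with $l=\rho/(4\sqrt d)$ and $a=\varepsilon/(2d)$. Consequently
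$$U(A)\le C_0m^{1/2}\quad\text{whenever }\operatorname{diam}A\le6d\rho,\tag{4.4}$$
where $C_0$ depends only on $\varepsilon$ and $d$.

Tile $\mathbb R^d$ by translates $Q$ of $W$, and put $Q^+=Q+2mW$. With $\phi$ the standard Normal density on $\mathbb R^d$ and $W'=(2m+2)W$, let
$$s=\tfrac13\varepsilon J\,(\phi+|W'|^{-1}\mathbf 1_{W'}*p).$$
Then $\int s=\varepsilon J$, and $s\ge cJp(Q)/|W|$ on $Q^+$.

**(ii) A test function for mean distance.** Put $\Lambda=C_*nJ^2$, where $C_*$ is a large constant. Consider pairs consisting of a function $0\le k\le\Lambda$ supported in $V$ and a nonnegative measure $\mu$ on $\{|z|\le S\}$, with $\|k\|+\|\mu\|=1$. Minimize
$$\Phi(k,\mu)=E\int(e^2+s^2)^{1/2}+J\|\mu\|,\qquad e=k*\eta/n+\mu*f-f.$$

The minimum is attained. Indeed, $\Phi$ is convex, and convex combinations of a subsequence of a minimizing sequence converge, strongly in $k$ and weakly in $\mu$. The corresponding functions $e$ converge in mean $L_1$ norm.

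For any kernel $K$, the kernel $k+\mu*K$ has error $e+\mu*(K*\eta/n-f)$. Hence $J\le E\|e\|+\|\mu\|J(K)$, and so $\Phi\ge J$. On the other hand, $\Phi(0,\delta_0)=(1+\varepsilon)J$.

Let $(k,\mu)$ now be a minimizer, and define
$$g=e(e^2+s^2)^{-1/2},\qquad\gamma=Eg,\qquad A(z)=\langle\gamma,f_z-f\rangle,\qquad\bar I=EI_g.$$
Differentiating along segments and using (4.2), we see that $(k,\mu)$ also minimizes
$$L(k',\mu')=\int(A+\bar I)k'+\int(A+J)\,d\mu'$$
over admissible pairs. Moreover,
$$L(k,\mu)=E\langle g,e\rangle+J\|\mu\|\ge\Phi(k,\mu)-\int s\ge(1-\varepsilon)J.$$

The function $\bar I$ is nonnegative and vanishes where $k$ does. Transferring mass from $k$ to $\mu$ shows that $\bar I\le J$ almost everywhere. After setting $k=0$ on a null set, this holds everywhere.

We claim that $k<\Lambda$. Since $E\int(e^2+s^2)^{1/2}\le2J$, for each $z\in V$ there is a set of $f_z$-mass at least $\frac12$ on which $s\ge cJ$ and $E(e^2+s^2)^{1/2}\le CJ$. It can be taken to be a fixed large ball less a set of small volume, and the constants do not depend on $C_*$. The derivative of $t(t^2+s^2)^{-1/2}$ is $s^2(t^2+s^2)^{-3/2}$. If $k(z)=\Lambda$, Jensen's inequality therefore gives
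$$\bar I(z)\ge c\,\frac{\Lambda}{n}\,\frac{J^2}{(CJ+\Lambda/n)^3}>J$$
for large $C_*$ and then large $n$. This contradiction proves the claim.

We may therefore move a small proportion of the total mass to any bounded density on $V\cap\{k\le\Lambda-\delta\}$, for any $\delta>0$. We may also move it to an atom of $\mu$. These variations give
$$A(z)+\bar I(z)\ge J\{1-\varepsilon-\mathbf 1(z\notin V)\}\quad\text{for almost all }|z|\le S.\tag{4.5}$$
Finally, for every configuration, every $x$ and every $y\in Q^+$,
$$0\le D_xg(y)\le\frac{C|W|\,k(y-x)}{nJ\,p(Q)}\le\frac{CJ|W|}{p(Q)}.\tag{4.6}$$

**(iii) Modification of the test function.** Inequality (4.5) concerns expectations. The difficulty in passing to the sample is that $\langle g,f_z-f\rangle$ may fluctuate on a scale larger than $J$. We remove this fluctuation next.

In Case I put $\tau=(|W|/\log n)^{1/2}$, and let $H$ be the union of the $Q^+$ for which $\int_Q|u|>\tau J$. There are at most $1/\tau$ such tiles. In Case II let $H$ be empty. Set $\tilde g=(g-\gamma)\mathbf 1_{H^c}$. By (4.6), and because $|W|/\tau\to0$ in Case I,
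$$EI_{\tilde g}\ge\bar I-o(J)\quad\text{uniformly in }z.\tag{4.7}$$

Write $Ta(y)=\int a(y+v)M(dv)$, and let $T_0$ be the same integral restricted to $v\in W$. Start from $\psi_0=0$. For $1\le j\le m$ put $a_j=\tilde g+T_0\psi_{j-1}$, and let $\psi_j$ be $a_j$ truncated to $[-\varepsilon m,\varepsilon m]$. Define
$$\psi=m^{-1}\sum_{j=1}^m\psi_j,\qquad G=\gamma+\psi-T\psi.$$
Then
$$G=\gamma+m^{-1}\sum_{j=1}^m(\psi_j-T_0\psi_{j-1})-m^{-1}T_0\psi_m-(T-T_0)\psi.\tag{4.8}$$
Each $\psi_j-T_0\psi_{j-1}$ lies between $0$ and $\tilde g$, because $|T_0\psi_{j-1}|\le\varepsilon m$. Therefore $|G|\le1+2\varepsilon$. The purpose of the construction is the identity
$$\langle G,f_z-f\rangle=A(z)-\langle\psi,u_z\rangle+\langle\psi,u\rangle,\tag{4.9}$$
whose random part involves only the small function $u$.

We check that truncation seldom operates. Let $l_j=\sum_{i<j}T_0^i\tilde g$, which has mean zero. The variable $\tilde g(y)$ depends only on points within distance $\rho$ of $y$. Split the integral defining $l_j(y)$ over cubes of side $\rho$, and group the cubes into $4^d$ classes of independent terms. By (4.4), the squared ranges of the terms sum to $O(m^{3/2})$. Hoeffding's inequality [11] gives
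$$P\{|l_j(y)|>\varepsilon m/4\}\le C\exp(-cm^{1/2}),$$
with constants depending only on $\varepsilon$ and $d$. Also,
$$|a_j-l_j|\le T_0|\psi_{j-1}-l_{j-1}|,\qquad|\psi_j-l_j|\le|a_j-l_j|+2m\mathbf 1(|l_j|>\varepsilon m).$$
By induction, both left-hand sides have expectation at most $Cm^2\exp(-cm^{1/2})$. We now fix $m$ so large that, for all $j$ and $y$,
$$|E\psi(y)|\le\varepsilon,\qquad P\{|a_j(y)|>\varepsilon m/2\}\le\varepsilon/m,\qquad2C_0m^{1/2}\le\varepsilon m/4.\tag{4.10}$$

Truncation is monotone and 1-Lipschitz, so
$$0\le D_x\psi_j\le D_xa_j\le\sum_{i<m}T_0^iD_xg.\tag{4.11}$$
Since $\bar I\le J\mathbf 1_V$, it follows from (4.4) that $0\le EI_{\psi_j}\le\varepsilon mJ$. Similarly, an arbitrary alteration of $\eta$ inside a ball of radius $2\rho$ changes $a_j(y)$ by at most $2C_0m^{1/2}$.

Given $x,y,j$, let $\mathcal E$ be the event that $|a_j(y)|\le3\varepsilon m/4$ after all points within distance $2\rho$ of $x$ have been deleted. This event is independent of the function $D_xg$, and $P(\mathcal E^c)\le\varepsilon/m$. On $\mathcal E$, no truncation occurs at $(j,y)$ for either $\eta$ or $\eta+\delta_x$. Hence
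$$D_x(\psi_j-T_0\psi_{j-1})(y)\ge D_x\tilde g(y)-\mathbf 1_{\mathcal E^c}\sum_{i<m}T_0^iD_xg(y).$$
Put $y=x+z$, take expectations, and integrate against $f(x)$. The subtracted term contributes at most $\varepsilon J$, as does each of the last two terms of (4.8). With (4.7), this gives
$$EI_G(z)\ge\bar I(z)-4\varepsilon J\quad\text{for all }z.\tag{4.12}$$

**(iv) Concentration.** Call an event indexed by $z$ *rare* if its probability is $O(n^{-a})$ for every $a>0$, uniformly in $z$ and $x_0$, whether it is evaluated at $\eta$ or at $\eta+\delta_{x_0}$. Centring constants always refer to $\eta$.

We claim that $\{|F-EF|>\varepsilon J\}$ is rare, for $z\in mW$, when $F$ is either $\langle\psi,u_z\rangle$ or $I_\psi(z)$. Write $F=\sum_QF_Q$, where respectively
$$F_Q=\int_Q\psi(x+z)u(x)\,dx\qquad\text{or}\qquad F_Q=\int_QD_x\psi(x+z)f(x)\,dx.$$
Each $F_Q$ depends only on the points in $Q^+$. The tiles therefore fall into boundedly many classes of independent terms, and an added point affects boundedly many terms.

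In Case I, $|F_Q|\le C\tau J$. For the first functional this holds because $F_Q=0$ on the tiles used to define $H$. For the second it follows from (4.6) and (4.11). In both instances $\sum E|F_Q|\le mJ$. Bernstein's inequality gives
$$P(|F-EF|>\varepsilon J/2)\le Ce^{-c/\tau}.$$
Since $\tau\log n\to0$, and an added point changes $F$ by $O(\tau J)$, the claim follows.

In Case II, replace $f$ and $u$ in the integrals defining $F_Q$ by $f'=f\mathbf 1(f\le n^{1/10})$ and $M*f'-f'$, leaving $\psi$ unchanged. This alters $F$ by $o(J)$ for every configuration. We then treat two groups of tiles separately.

For tiles with $p(Q)\le n^{-1/10}$ we have $|F_Q|\le Cp(Q)$ and $\sum p(Q)^2\le2n^{-1/10}$. By Hoeffding's inequality, their sum deviates from its mean by more than $\varepsilon J/4$ with probability at most $C\exp(-cJ^2n^{1/10})$.

For the remaining tiles, use the first upper bound in (4.6), together with (4.11) and $\|k\|\le1$. Adding a point to any configuration changes their sum by at most $Cn^{1/5}/(nJ)\le n^{-3/4}$. The conditional mean of that sum given $N$ is thus $n^{-3/4}$-Lipschitz in $N$. McDiarmid's inequality given $N$, and the Poisson tail bound, show that a deviation exceeding $n^{-1/8}$ is rare.

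In both groups the extra point $x_0$ contributes $o(J)$. This proves the claim in Case II.

Now $I_\psi$ vanishes outside $mW$, and $I_G=I_\psi-TI_\psi$. Since $I_\psi$ is bounded and $J\ge cn^{-2/5}$, Markov's inequality handles the average $TI_\psi$. Thus $\{|I_G(z)-EI_G(z)|>3\varepsilon J\}$ is rare for all $z$. For $z\notin W$ we use the trivial bound $|\langle\psi,u_z\rangle|\le mJ$. Combining (4.5), (4.9), (4.10) and (4.12), we find that for almost all $|z|\le S$, outside a rare event,
$$\langle G,f_z-f\rangle+(1-\varepsilon)I_G(z)\ge J\{1-O(\varepsilon)-q(z)\}.\tag{4.13}$$

**(v) Resampling.** Delete each point of $\eta$ independently with probability $\varepsilon$, and let $\eta'$ consist of the deleted points. Let $\eta^*$ consist of the survivors together with an independent Poisson process of intensity $\varepsilon nf$. Then $\eta^*$ has the law of $\eta$ and is independent of $\eta'$. Put $\bar G=E(G_{\eta^*}\mid\eta)$, so that $|\bar G|\le1+2\varepsilon$. For fixed $z$ let
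$$h(x)=\varepsilon G_{\eta^*}(x+z)+(1-\varepsilon)G_{\eta^*+\delta_x}(x+z).$$
For a point $x$ of $\eta$, $\bar G(x+z)$ equals the conditional mean of $h(x)$ given $\eta$ and given that $x$ is deleted. Therefore
$$n^{-1}\int\bar G(x+z)\,\eta(dx)-\langle\bar G,f\rangle=E(Y\mid\eta),\qquad Y=\frac1{\varepsilon n}\int h\,d\eta'-\langle G_{\eta^*},f\rangle.$$

The conditional mean of $Y$ given $\eta^*$ is the left-hand side of (4.13), evaluated at $\eta^*$. Since $|h|\le2$, Bernstein's inequality bounds the probability of a deviation $\varepsilon J$ from that mean by $2\exp(-cnJ^2)$. An extra point $x_0$ either joins $\eta^*$, which (4.13) allows, or joins $\eta'$ and changes $Y$ by $O(1/n)$.

Thus $Y<J\{1-O(\varepsilon)-q(z)\}$ is rare. As $Y$ has bounded second moment, its expected shortfall below this level is $O(n^{-a})$ for every $a$. By the inequalities of Jensen and Markov, for almost all $|z|\le S$ and outside a rare event,
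$$n^{-1}\int\bar G(x+z)\,\eta(dx)-\langle\bar G,f\rangle\ge J\{1-O(\varepsilon)-q(z)\}.\tag{4.14}$$

**(vi) Completion.** The kernels with $\int qK>3\varepsilon$ form a convex set, and by (4.3) each has $\|K*f-f\|>2J$. The Hahn–Banach theorem gives a nonrandom function $\chi$, with $|\chi|\le1$, such that $\langle\chi,K*f-f\rangle\ge2J$ for all of them.

Let $\mathcal B_\eta$ be the set of $z$ at which (4.14) fails or $|\int\chi(x+z)\,\xi(dx)|>\varepsilon J$. The latter event is also rare, so $\mathcal B_\eta$ satisfies the probability condition of Lemma 4.3.

Suppose $K$ vanishes on $\mathcal B_\eta$. If $\int qK>3\varepsilon$, testing against $\chi$ gives $\hat J(K)\ge(2-\varepsilon)J$. Otherwise, integrating (4.14) against $K$ gives $(1+2\varepsilon)\hat J(K)\ge\{1-O(\varepsilon)\}J$. Lemma 4.3 now yields
$$E\hat J_n\ge\{1-O(\varepsilon)\}J-4/n.$$
Since $\varepsilon$ is arbitrary and $E\hat J_n\le J$, the theorem follows. ∎

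### Proof of Corollary 2.2

The first assertion holds because $\hat J(\hat K_n)\ge\hat J_n$. For the second, (4.1), Lemma 4.1(b) and a union bound show that $|\hat J-J|=o(J_n)$ almost surely, uniformly on the list. ∎

### Proof of Theorem 3.1

Call a density *regular* if it is infinitely differentiable, is supported in $[-2,6]^d$, and exceeds $8^{-d}$ on $[-1,5]^d$. We first perturb a regular density $f^\circ$ so as to obtain a gain at one sample size, and then iterate.

In steps (i)–(iv), order symbols refer to an integer $b\to\infty$ with $f^\circ$ fixed. The constants $\Gamma,C_1,C_2,\lambda,c_0,\kappa$ depend on $d$ only.

**(i) The perturbation.** Put
$$B=b^d,\qquad\ell=3^B,\qquad w=(b\ell)^{-1},\qquad v=w^d,\qquad\beta=b^{-2}\min\{b,\omega(b)\}.$$
Divide $[0,1)^d$ into blocks $Q_1,\ldots,Q_B$ of side $1/b$, and each block into $\ell^d$ cells of side $w$. Let $E_j$ be the central cell of $Q_j$. Write $d_j(x)$ for the $j$th digit, in base $2B$, of the fractional part of $x_1/w$. Define
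$$P_j=\{x\in E_j:d_j(x)=0\},\qquad P=\bigcup_jP_j,$$
$$F=\bigcup_j\{x\in Q_j\setminus E_j:d_j(x)<B\},\qquad F'=\bigcup_j\{x\in Q_j\setminus E_j:d_j(x)\ge B\}.$$
Let $a$ be the uniform density on $P$.

We also need two sign patterns. Given a union of lattice cubes of small mesh $\delta$ inside a unit cube, there is a function $\sigma$, equal to $\pm1$ on each of these cubes and zero elsewhere, with
$$|\langle\sigma,\sigma_z\rangle|\le\delta^{1/3}\quad\text{for }|z|_\infty\ge\delta.\tag{4.15}$$
Indeed, choose the signs independently. For each nonzero lattice shift the products of signs are independent, so Hoeffding's inequality and a union bound apply. Other shifts follow by multilinear interpolation.

It follows from (4.15) that, for every kernel $K$,
$$\|K*\sigma\|_2^2\le\delta^{1/3}+\sup_yK(y+(-\delta,\delta)^d).\tag{4.16}$$
Taking $K$ uniform on a centred cube of side $\delta^{1/2}$, we obtain for $g\in L_1\cap L_2$ that
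$$\sup_z|\langle\sigma,g_z\rangle|\le\|g-K*g\|+C\delta^{1/6}\|g\|_2.\tag{4.17}$$

Let $\sigma_1$ be such a pattern on $[3,4)^d$, with mesh $w$. Let $\sigma_2$ be one on $F'$, with mesh at most $w^2$ and so fine that $\sup_z|\langle\sigma_2,a_z\rangle|\le1/b$. With $\Gamma=2^{d+2}$, set
$$\Delta=\beta(a+4\sigma_1+\Gamma\sigma_2),\qquad f=\Big(1-\int\Delta\Big)f^\circ+\Delta.$$
The three terms of $\Delta$ have disjoint supports, and all vanish on $F$. We have $5\beta\le\|\Delta\|\le C_1\beta$, where $C_1=5+\Gamma$. For large $b$, $f$ is a density exceeding $8^{-d}$ on $[-1,5]^d$.

**(ii) Nonrandom kernels.** Let $K$ satisfy $J(K)\le2C_1\beta$. Put $e=K*\eta/n-f$ and $p=K(|z|_\infty<w)$. We claim that, uniformly in $K$ and $n$,
$$J(K)\ge\|\Delta\|+E\int_F|e|-C_1\beta p-o(\beta).\tag{4.18}$$

Let $g_0=\operatorname{sign}\Delta=\mathbf 1_P+\sigma_1+\sigma_2$. Then
$$J(K)\ge E\int_F|e|+\langle g_0,f-K*f\rangle.$$
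By (4.17) and $|P|\le\ell^{-d}$, we have $\langle g_0,f^\circ_z\rangle=o(\beta)$ uniformly in $z$. Also $\langle g_0,\Delta_z\rangle\le C_1\beta$ for every $z$. Since $\|K*f^\circ-f^\circ\|=O(\beta)$, Lemma 4.1(a) gives $K(|z|_\infty>1)=o(1)$.

It remains to show that $\langle g_0,\Delta_z\rangle=o(\beta)$ uniformly for $w\le|z|_\infty\le1$. Cross terms involving $\sigma_1$ vanish in this range. The other terms involving a sign pattern are controlled by (4.15), the choice of $\sigma_2$, and $|P|\to0$.

Finally, $P_i+z$ misses $P_i$ and meets at most one other $P_j$. Each interval on which the coarser of the two digits is constant consists of whole periods of the finer digit. Hence $|(P_i+z)\cap P_j|\le|P_i|/(2B)$, and $\langle\mathbf 1_P,a_z\rangle\le1/(2B)$. This proves (4.18).

For an upper bound, take $K$ uniform on a centred cube whose side is a small multiple of $w$, depending on $d$, so that $\|K*\sigma_1-\sigma_1\|\le\frac18$. We have $\|K*a-a\|\le2$, and $\|K*\sigma_2\|=o(1)$ by (4.16). Therefore
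$$\|K*f-f\|\le\|\Delta\|-\tfrac52\beta+o(\beta).$$
By Cauchy–Schwarz, $E\|K*\xi\|\le\beta$ at $n=\lfloor C_2/(v\beta^2)\rfloor$, if $C_2$ is large. At that sample size, $J_n\le\|\Delta\|-\beta$.

Let $\kappa\in(0,1)$ be a constant to be chosen. Take $n$ to be the least sample size with $J_n\le\|\Delta\|-\kappa\beta$, so that $nv\beta^2\le C_2$. Fix $K$ with $J(K)\le J_n+\beta^2$, let $e$ and $p$ refer to this kernel, and put $\alpha=\beta p$. By (4.18), for large $b$,
$$\alpha\ge\kappa\beta/(2C_1),\qquad E\int_F|e|\le C_1\alpha.\tag{4.19}$$

Integrating $e$ over the union of the cubes $x+(-w,w)^d$, $x\in\eta$, gives $J(K)\ge p-O(nv+\beta)$. Thus $nv$ is bounded away from zero. In particular $n\ge c3^B$, and $\log n$ is of exact order $B$. Coupling the Poisson samples gives $|J_n-J_{n-1}|\le2/n$. By the minimality of $n$,
$$J_n\ge\|\Delta\|-2\kappa\beta.\tag{4.20}$$

**(iii) Chance deficits.** For a cell $E$, let $E^+=E+[0,w)^d$. Call $E$ *low* if
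$$|\{y\in E^+\cap F:e(y)>-\alpha\}|\le v/16.$$
Let $\vartheta$ be the proportion of low cells. We show that $E\vartheta\ge c_0>0$, with $c_0$ independent of $\kappa$.

By (4.19), at least half the cells satisfy $E\int_{E^+\cap F}|e|\le2^{d+1}C_1\alpha v$. Fix one such cell. Thin $\eta$ so as to reduce its intensity by $n\lambda\beta$ on $E^++(-w,w)^d$. Let $\eta'$ be the thinned process and $e'=K*\eta'/n-f$. For $y\in E^+$,
$$e'(y)\le E\{e(y)\mid\eta'\}-\lambda\alpha.$$
So the expected volume of $\{e'>-\alpha\}\cap E^+\cap F$ is at most $2^{d+1}C_1v/(\lambda-1)$. For large $\lambda$, the cell is low under $\eta'$ with probability at least $\frac12$.

The likelihood ratio of $\eta'$ with respect to $\eta$ has second moment
$$\exp\Big(n\lambda^2\beta^2\int_{E^++(-w,w)^d}f^{-1}\Big)\le\exp(32^d\lambda^2C_2).$$
By Cauchy–Schwarz, we may take $c_0=\frac18\exp(-32^d\lambda^2C_2)$. Now fix $\kappa=c_0/8$.

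**(iv) The data-dependent kernel.** Given the sample, choose $i$ uniformly from $\{-(\ell-1)/2,\ldots,(\ell-1)/2\}^d$. Then choose $Z$ uniformly from $wi+[0,w)^d$, subject to the conditions
$$d_j(Z)<B\ \text{ if }E_j+wi\text{ is low},\qquad d_j(Z)\ge B\ \text{ otherwise},\qquad1\le j\le B.$$
Let $\nu$ be the density of $Z$, so that $\nu\le B2^B$. Put $r=\nu*a$.

Suppose $X$ is uniform on $P_j$, and condition on $i$. Then $X+Z$ lies in $(E_j+wi)^+$, and its $j$th digit is $d_j(Z)$ or $d_j(Z)+1$, modulo $2B$. Its density is therefore at most $(2/B)/|P_j|=4/v$. Apart from a proportion $O(1/\ell)$ of cells, $X+Z$ falls with probability at least $1-1/B$ in $F$ if the cell is low, and in $F'$ if it is not. Each pair $(i,j)$ has weight $v$. Consequently $0\le r\le\Gamma$ and, uniformly in the sample,
$$\int_{F\cup F'}r=1-o(1),\qquad\int_Fr=\vartheta+o(1),\qquad\int_{F\cap\{e\le-\alpha\}}r\ge\tfrac34\vartheta-o(1).\tag{4.21}$$

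Next we verify that
$$E\|\nu*\eta/n-f-(\beta r-\Delta)\|=o(\beta).\tag{4.22}$$
The density $\nu$ has mean $O(w)$ and second moment $O(b^{-2})$, so $\|\nu*f^\circ-f^\circ\|=o(\beta)$. By (4.16), $\|\nu*\sigma_1\|+\|\nu*\sigma_2\|=o(1)$.

To bound $\nu*\xi$, let $\zeta$ be uniform on a centred cube of side $\delta=\beta^2w(2B)^{-B}$. Since $\nu$ is constant on lattice cubes of side $w(2B)^{-B}$, we have $\|\nu-\nu*\zeta\|=O(\beta^2)$.

The Fourier transform of $\zeta*\xi$ has expected supremum $O(Bn^{-1/2})$. For frequencies $|t|_\infty>n/\delta$ this follows from the decay of the transform of $\zeta$. For the others, apply Bernstein's inequality to the transform of $\xi$ on a grid of mesh $1/n$. The grid has $\exp\{O(B^2)\}$ points, and the transform has Lipschitz constant $O(1+N/n)$.

All supports are bounded, so Plancherel's theorem gives
$$E\|\nu*\xi\|=O\{\beta^2+(B2^B)^{1/2}Bn^{-1/2}\}=o(\beta).$$
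This proves (4.22).

On $F'$ we have $|\beta r-\Delta|=\Gamma\beta-\beta r\sigma_2$, and $|\langle r,\sigma_2\rangle|\le1/b$. Hence (4.21) gives
$$\|\beta r-\Delta\|\le\|\Delta\|+\beta\vartheta+o(\beta).$$

Now use the kernel $(1-t)K+t\nu$, where $t=\kappa/(4C_1\Gamma)$. By (4.19), $t\beta r\le(1-t)\alpha$. On $F\cap\{e\le-\alpha\}$, the term $t\beta r$ therefore reduces the absolute error by its full size. It follows that
$$\|(1-t)e+t(\beta r-\Delta)\|\le(1-t)\|e\|+t\|\beta r-\Delta\|-2t\beta\int_{F\cap\{e\le-\alpha\}}r.$$
Taking expectations and using (4.20)–(4.22), we obtain
$$E\hat J_n\le J_n+t\beta(2\kappa-\tfrac12c_0)+o(\beta)=J_n-\tfrac14tc_0\beta+o(\beta).$$
Since $3\beta\le J_n\le C_1\beta$, there is $c_d>0$, depending only on $d$, such that for large $b$,
$$E\hat J_n\le(1-2c_d)J_n.\tag{4.23}$$

**(v) Iteration.** Coupling Poisson processes shows that replacing $f$ by another density $f'$ changes each of $J_n$ and $E\hat J_n$ by at most $2\|f-f'\|$. Convolving $\Delta$ with a sufficiently narrow smooth density changes $f$ by $o(\beta)$ and makes it regular. We may therefore repeat the construction.

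This produces regular densities $f^{(k)}$, with parameters $b_k,\beta_k,n_k$, such that
$$\|f^{(k)}-f^{(k-1)}\|\le2C_1\beta_k,\qquad\sup f^{(k)}\le\tfrac12t_k,\quad\text{where }t_k=\exp(2db_k^d).$$
Choose the $b_k$ to increase so rapidly that $\sum_{i>k}\beta_i=o(\beta_k)$. The $f^{(k)}$ then converge in $L_1$ to a compactly supported density $f$. By (4.23), $\limsup E\hat J_n/J_n\le1-c_d$ along $n=n_k$. The almost sure statement follows from (4.1).

Since $n_k\ge b_k$ and $\log n_k=O(b_k^d)$, we also have
$$J_{n_k}=O(\beta_k)=O\{\omega(n_k)(\log n_k)^{-2/d}\}.$$

Finally, if $t_{k-1}\le t<t_k$, then $\Pi(t)\le2\|f-f^{(k-1)}\|=O(\beta_k)$. When $\log t\le b_k^{d/2}$, we have $\beta_k\le1/b_k\le(\log t)^{-2/d}$. Otherwise $t\ge b_k$, and
$$\beta_k\le\omega(t)b_k^{-2}\le(2d)^{2/d}\omega(t)(\log t)^{-2/d}.$$
This is the required bound on $\Pi$. ∎

## References

[1] Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings, Twelfth Conference on Computational Learning Theory*, pp. 203–208.

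[2] Breiman, L. (1996). Bagging predictors. *Machine Learning* **24** 123–140.

[3] Chacon, R. V., and Ornstein, D. S. (1960). A general ergodic theorem. *Illinois J. Math.* **4** 153–160.

[4] Devroye, L. (1988). The kernel estimate is relatively stable. *Probab. Theory Related Fields* **77** 521–536.

[5] Devroye, L. (1988). Asymptotic performance bounds for the kernel estimate. *Ann. Statist.* **16** 1162–1179.

[6] Devroye, L., and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

[7] Devroye, L., and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* **24** 2499–2512.

[8] Devroye, L., and Penrod, C. S. (1984). Distribution-free lower bounds in density estimation. *Ann. Statist.* **12** 1250–1262.

[9] Hall, P., and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

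[10] Hall, P., and Wand, M. P. (1988). Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.* **26** 59–88.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[12] Last, G., and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press, Cambridge.

[13] Marron, J. S., and Härdle, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20** 91–113.

[14] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, pp. 148–188. Cambridge Univ. Press, Cambridge.

[15] Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

[16] Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press, Cambridge.
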